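# Which Intersections Make Fair Clustering Hard? An Approximability Dichotomy for Fair Range $k$-Supplier

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the fair range $k$-supplier problem, we choose at most $k$ facilities so as to minimize the largest distance from a client to its nearest chosen facility. The number chosen from each demographic group must lie in a given range. Disjoint groups admit a $3$-approximation, while arbitrary intersecting groups admit no approximation in polynomial time unless P = NP. We ask which patterns of intersection cause this jump.

We answer the question for every class of patterns that is closed under deleting and duplicating groups and facilities. If the membership matrices of the class are bounded-rank perturbations of *signed laminar* matrices, there is a randomized polynomial-time $3$-approximation that meets every requirement, and the factor $3$ is optimal. For every other class, the problem is NP-hard to approximate within any factor, even on the line. The core of the proof is a structure theorem for $0/1$ matrices. We also show that derandomizing our algorithms is equivalent to derandomizing Exact Matching.

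**Keywords:** Algorithmic Fairness · Fair Clustering · Complexity Dichotomy

## 1 Introduction

Suppose that an international survey is to be summarized by $k$ representative responses, so that every response is similar to a chosen one. If we require a certain number of responses from each country, the groups are disjoint. Gadekar, Gionis and Thejaswi [9] give a $3$-approximation for this *fair $k$-supplier* problem. If we also impose requirements on gender or occupation, the groups intersect. For $t$ intersecting groups they obtain the same factor, even with both lower and upper bounds, in time $2^{tk}\,\mathrm{poly}(n)$. In polynomial time, no approximation is possible for general intersecting groups unless P = NP [10, 20].

This hardness result says little about our survey, because its reductions are free to design the groups. In an application, the way in which groups overlap is dictated by the protected attributes, and only the data and the requirements vary. We therefore ask:

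> *For which patterns of group intersection can fair $k$-supplier be approximated in polynomial time?*

The amount of overlap turns out to be a poor guide. The problem is inapproximable when each group meets just one other group. Yet the groups "women, together with everyone from country $c$," one for each $c$, overlap pairwise and admit a $3$-approximation.

**Our contributions.** We introduce a parameter $\lambda$, the *laminar distance* of a system of groups, and show that it determines approximability. Table 1 gives examples.

- For every hereditary class of group systems, fair range $k$-supplier has a randomized polynomial-time $3$-approximation if $\lambda$ is bounded. Otherwise it is NP-hard to approximate within any factor (Theorem 1). No intermediate ratio occurs.
- A class has unbounded $\lambda$ exactly when it contains one of finitely many explicit families of block matrices (Theorem 2).
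- With lower bounds only, we obtain a dichotomy for classes closed under complements, and for classes in which each facility belongs to boundedly many groups (Theorem 4).
- All our algorithms can be made deterministic if and only if Exact Matching is in P (Proposition 5).

**Table 1.** Polynomial-time approximability. A dash means that we know of no earlier result for the class.

| Groups | $\lambda$ | Known results | Our results |
|---|---|---|---|
| Disjoint | $0$ | $3$ [9, 17] | $3$ |
| Constantly many | bounded | $3$, implicit in [9] | $3$ |
| A hierarchy and constantly many other groups (country, continent, gender) | bounded | – | $3$ |
| "Women or country $c$," for all $c$ | $\le 1$ | – | $3$ |
| Each group meets at most one other | unbounded | – | inapproximable |
| Two many-valued attributes (country, occupation) | unbounded | – | inapproximable |
| Arbitrary | unbounded | inapproximable [10, 20] | inapproximable |

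**Our techniques.** A standard step reduces the approximation problem to finding a feasible solution that meets a collection of disjoint balls. When $\lambda$ is bounded, we guess the values of a few linear functions of the solution. The remaining constraints describe a matching problem, in general on a non-bipartite graph. Exact-matching techniques enforce the guesses.

For hardness, we identify an obstruction called a *ladder* and show that long ladders encode 3-dimensional matching. The main work is to prove that the two cases are exhaustive. Given a matrix without long ladders, we split its rows into boundedly many families, each a translate of a signed laminar family. We then confine all conflicts between these families to boundedly many chains of nested rows. Finally, we cut these chains and reassemble them into one.

**Roadmap.** Section 2 defines the problem and the parameter. Section 3 gives the algorithm and the hardness results. Section 4 discusses related work, and Section 5 concludes. Appendix A proves the structure theorem.

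## 2 Problem definition

**Definition 1 (Fair range $k$-supplier).** An instance consists of a finite metric space $(U,d)$, clients $C\subseteq U$, facilities $F\subseteq U$, groups $G_1,\dots,G_t\subseteq F$, an integer $k\le |F|$, and integers $\alpha_i\le\beta_i$ for $i\in[t]$. A set $S\subseteq F$ is *feasible* if $|S|\le k$ and $\alpha_i\le|S\cap G_i|\le\beta_i$ for all $i$. We seek a feasible $S$ of minimum cost $\max_{c\in C}d(c,S)$.

*Fair $k$-supplier* is the case in which all $\beta_i=k$. We write $n=|U|+t$. The groups need not cover $F$; one can always add $F$ as a group with trivial requirements.

The *membership matrix* $A$ is the $0/1$ matrix with a row for each group and a column for each facility. A nonempty class $\mathcal M$ of nonempty $0/1$ matrices is *hereditary* if it is closed under permuting, deleting and duplicating rows and columns. The problem *over* $\mathcal M$ is the restriction to instances with $A\in\mathcal M$. The metric and the requirements remain arbitrary.

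A set family is *laminar* if any two members are disjoint or one contains the other. We need a version with signs. For $\{0,\pm1\}$-vectors $a,b$, write $a\sqsubseteq b$ if $a_u\in\{0,b_u\}$ for every $u$. We call $a$ and $b$

- *disjoint* if their supports are disjoint;
- *nested* if $a\sqsubseteq\pm b$ or $b\sqsubseteq\pm a$, for some choice of sign;
- *twins* if they have the same support and $a\ne\pm b$.

**Definition 2 (Laminar distance).** A matrix is *signed laminar* if its entries are in $\{0,\pm1\}$, any two rows are disjoint, nested or twins, and no three rows are pairwise twins. The *laminar distance* $\lambda(A)$ is the least number of distinct nonzero rows of $A-L$, over all signed laminar matrices $L$.

**Remark.** The entries of $A-L$ take at most four values. If its rank is $r$, it therefore has at most $4^r$ distinct rows. So $\lambda$ is bounded on a class exactly when $\min_L\operatorname{rank}(A-L)$ is. Let $\delta(A)$ be the least number of distinct groups whose removal leaves a laminar family. Then $\lambda(A)\le\delta(A)$. In the example "women or country $c$," $\delta$ is unbounded, but subtracting the indicator vector of the women makes the rows disjoint.

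## 3 Approximation algorithms and hardness

**Theorem 1.** *Let $\mathcal M$ be a hereditary class.*

*(a) If $\lambda$ is bounded on $\mathcal M$, then fair range $k$-supplier over $\mathcal M$ has a randomized polynomial-time $3$-approximation. A $(3-\epsilon)$-approximation is NP-hard for every $\epsilon>0$.*

*(b) Otherwise, the problem is NP-hard to approximate within a factor $2^{n^c}$, for every constant $c$. This holds even on the real line, and even if a feasible solution is supplied.*

**Overview and comparison with previous work.** The algorithms in [9, 13] match well-separated clients to groups. This relies on each facility counting towards only one requirement. For intersecting groups, [9] restores that property by guessing the membership vector of every center. We guess only $\lambda+1$ numbers, up to a loss in computing the decomposition. The next theorem shows that whenever this fails, the class contains a highly regular obstruction.

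A *block* of a matrix $A$ is a pair $(R,K)$ consisting of a tuple of rows and a tuple of columns, with repetitions allowed. We write $A[R,K]$ for the corresponding submatrix. A *ladder* of length $m$ is a sequence of $3\times3$ blocks $(R_i,K_i)_{i\in[m]}$ such that
$$A[R_i,K_i]-A[R_h,K_i]\quad\text{is not signed laminar, for all }h<i.$$
For matrices $D,D^+,D^-$ of the same size, let $M_m(D,D^+,D^-)$ be the $m\times m$ block matrix with $D$ on the diagonal, $D^+$ above it, and $D^-$ below it. A sequence of blocks is *homogeneous* if its rows and columns form such a matrix.

**Theorem 2.** *For a hereditary class $\mathcal M$, the following are equivalent.*

*(i) $\lambda$ is unbounded on $\mathcal M$.*

*(ii) The matrices in $\mathcal M$ contain arbitrarily long ladders.*

*(iii) There are $D,D^+,D^-\in\{0,1\}^{3\times3}$ such that $D-D^+$ is not signed laminar and $M_m(D,D^+,D^-)\in\mathcal M$ for all $m$.*

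*If these conditions fail, then for some constant $q$ we can compute in polynomial time, given $A\in\mathcal M$, a signed laminar $L$ such that $A-L$ has at most $q$ distinct rows.*

The proof is in Appendix A. We also need some elementary facts.

**Lemma 3.** *Let $L$ have entries in $\{0,\pm1\}$, and let $J$ be the all-ones $3\times3$ matrix.*

*(a) $L$ is not signed laminar if and only if it contains a $2\times3$ submatrix with nonzero, pairwise non-parallel columns, or a submatrix equal to $J-2I$ up to permuting and negating rows and columns. In particular, submatrices of signed laminar matrices are signed laminar.*

*(b) If $L$ is $3\times3$ and not signed laminar, then there is $g\in\{\pm1,\pm2\}^3$, with a positive entry, such that every $z\in\mathbb Z^3$ with $Lz$ coordinatewise between $0$ and $Lg$ is an integer multiple of $g$.*

*(c) If $L$ is signed laminar and has twin rows $a,b$, then every row $c\ne\pm a,\pm b$ that meets their support satisfies $c\sqsubseteq\pm\frac{a+b}2$ or $c\sqsubseteq\pm\frac{a-b}2$.*

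*Proof.* (a) On two rows, a nonzero column has one of four *directions*: $(1,0)$, $(0,1)$, $(1,1)$ or $(1,-1)$. Inspecting the six pairs of directions shows that the rows are disjoint, nested or twins exactly when at most two directions occur.

On three pairwise twin rows, each nonzero column is one of the four vectors $(1,\pm1,\pm1)$, up to sign. At least three of these occur, since otherwise two rows would agree up to sign. Choose three, and negate rows so that the fourth is $\pm(1,1,1)$. This gives $J-2I$. Conversely, two rows through a copy of $J-2I$ show the directions $(1,1)$ and $(1,-1)$. So they either show a third direction or are twins.

(b) If two rows show three directions, their integer kernel is generated by a vector $g$ whose absolute values are $1,1,1$ or $1,1,2$. This $g$ works. Otherwise we may assume $L=J-2I$ and take $g=(1,1,1)$, so that $Lg=g$. All entries of $Lz$ have the same parity, so $Lz\in\{0,Lg\}$. As $L$ is nonsingular, $z\in\{0,g\}$. In either case we may replace $g$ by $-g$ to obtain a positive entry.

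(c) The support of $c$ differs from that of $a$, since no three rows are pairwise twins. It is not strictly larger, since $a,b\sqsubseteq\pm c$ would give $a=\pm b$. Hence $c\sqsubseteq\pm a$ and $c\sqsubseteq\pm b$, and the claim follows. ∎

Our algorithm uses the following result of Lassota and Ligthart, which builds on [3, 16]. *Exact Matching* asks whether a graph with red and blue edges has a perfect matching with a given number of red edges.

**Fact** ([15, Theorem 3 and Section 2.3]). *Fix $h$. Consider integer systems $Mz=b$, $Wz=b'$, $l\le z\le u$, where every column of $M$ has $\ell_1$-norm at most $2$, and $W$ has $h$ rows and is written in unary. An integer solution, if one exists, can be found in randomized polynomial time. It can also be found in deterministic polynomial time with an oracle for Exact Matching.*

**Algorithm 1.**

1. Compute $L$ by Theorem 2. Let $w_1,\dots,w_q$ be the distinct rows of $A-L$.
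2. For each client–facility distance $r$, in increasing order:
   - Choose a maximal set $C'$ of clients at pairwise distance more than $2r$. For $c\in C'$, let $B_c=\{f\in F:d(c,f)\le r\}$.
   - For each possible value of $(|S|,w_1\cdot x,\dots,w_q\cdot x)$ with $|S|\le k$, where $x$ is the indicator vector of $S$, search for a feasible $S$ that has these values and meets every $B_c$.
   - Return the first set found.

**Proof of Theorem 1(a).** The balls $B_c$ are disjoint. Every client is within $2r$ of $C'$, so a set that meets all balls has cost at most $3r$. For $r=\mathrm{OPT}$, an optimal solution meets all balls. It remains to express the search in the form required by the Fact.

The guessed values give the $q+1$ equations $Wz=b'$. Under these equations, each requirement says that $a\cdot x$ lies in an interval, where $a$ is a row of $L$. We intersect this interval with $[-n,n]$. We check zero rows directly, and merge rows that agree up to sign. If an interval becomes empty, we reject the guess.

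*Nested rows.* Replace each pair of twins $a,b$ by its two *halves* $\frac{a+b}2$ and $\frac{a-b}2$, again identifying vectors that agree up to sign. By Lemma 3(c), the resulting vectors are pairwise disjoint or nested. They form a forest under inclusion of supports, and all halves are roots.

For each node $a$, introduce a variable $y_a$ for $a\cdot x$, bounded by the interval of $a$ if there is one, and by $[-n,n]$ otherwise. One equation expresses $y_a$ as a signed sum of the variables of its children and of those $x_f$ for which $f$ lies in the support of $a$ but of no child. For each ball, add the equation $\sum_{f\in B_c}x_f=z_c$, with $1\le z_c\le n$. Every variable now occurs at most twice, with coefficients $\pm1$. The variable of a root occurs only once.

*Twins.* Let $y,y'$ be the variables of two halves. We must still enforce, for given integer intervals $I$ and $I'$, that $(y,y')$ lies in
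$$Y(I,I')=\{(y,y')\in\mathbb Z^2: y+y'\in I,\ y-y'\in I'\}.$$
Write $I=I_0+\{0,2,\dots,2s\}$ and $I'=I_0'+\{0,2,\dots,2s'\}$, where $I_0,I_0'$ are intervals of at most three integers. With $Y_0=Y(I_0,I_0')$, we have
$$Y(I,I')=Y_0+\{0,\dots,s\}(1,1)+\{0,\dots,s'\}(1,-1).$$
When both intervals have three elements, $Y_0$ is either a lattice point with its four neighbours, or the four corners of a unit square. So in general, $Y_0$ either equals $o+\{0,1\}^2$ or lies within $\ell_1$-distance $1$ of $o$, for some $o\in\mathbb Z^2$. Add the two equations
$$(y,y')=o+e+\xi(1,1)+\xi'(1,-1),\qquad 0\le\xi\le s,\quad 0\le\xi'\le s'.$$
In the first case, $e$ is a pair of binary variables. In the second, $e$ stands for $\sum_{v\in Y_0}e_v(v-o)$, where the $e_v$ are binary variables subject to $\sum_v e_v=1$.

Every column of the system outside $W$ has $\ell_1$-norm at most $2$, so the Fact applies. We verify every set that is found, and repeat the searches to make the failure probability exponentially small.

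For the lower bound, $\mathcal M$ contains a constant row of every length. With trivial requirements we obtain $k$-supplier, for which a $(3-\epsilon)$-approximation is NP-hard [11]. ∎

**Time complexity.** There are at most $n^2$ radii and $(3k+1)^{q+1}$ guesses. Each search takes polynomial time, with an exponent that depends on $\mathcal M$.

**Hardness of approximation.** Our reductions use *sites*. Site number $s$ has one client, at position $s\Gamma$ on the line, and some facilities in $(s\Gamma,s\Gamma+1]$. We let $k$ be the number of sites and take $\Gamma=2^{n^c}+2$, where $c$ may be assumed to be an integer. A feasible solution with one facility at each site has cost at most $1$. Every other feasible solution has cost at least $\Gamma-1$. An approximation algorithm therefore decides whether a solution of the first kind exists.

**Proof of Theorem 1(b).** Take $D,D^+,D^-$ from Theorem 2(iii). Let $L=D-D^+$, and take $g$ from Lemma 3(b). Split $g=g^+-g^-$ into its positive and negative parts, and put $\gamma=g^++g^-$.

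Each facility will be a copy of a column of $M_m(D,D^+,D^-)$, and each group will be a row. For a solution, let $x_i\in\mathbb Z_{\ge0}^3$ count the chosen copies of the three columns of block $i$. The numbers of chosen facilities in the three groups of block $i$ are then
$$Lx_i+(D^--D^+)\sum_{h<i}x_h+D^+\sum_{h\le m}x_h. \tag{1}$$

We reduce from 3-dimensional matching. We are given disjoint sets $W_1,W_2,W_3$ of size $w$ and triples $T_1,\dots,T_p\in W_1\times W_2\times W_3$. Each element $e$ lies in $d_e\ge1$ triples. Let $m=3p$. Triple $T_i$ receives a *choice block* $3i-2$, a *filler block* $3i-1$ and a *check block* $3i$. The filler and check blocks prevent the choice for $T_i$ from affecting later blocks through (1).

*Sites.* For $e\in W_j$, create $n_e=d_eg_j^-+g_j\ge0$ sites of colour $j$. Each holds a copy of column $j$ of the choice block of every triple containing $e$. Create $(p-w)g_j^++wg_j^-$ further sites of colour $j$, each holding a copy of column $j$ of every filler block. In total there are $p\gamma_j$ sites of colour $j$. Check blocks have no facilities.

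*Requirements.* Let $b_i=(i-1)(D^--D^+)\gamma+pD^+\gamma$. We require the counts of choice block $3i-2$ to lie coordinatewise between $b_i+Lg^-$ and $b_i+Lg^+$. We require the counts of check block $3i$ to equal $b_{i+1}$. Filler blocks have trivial requirements. By (1), all requirements hold whenever
$$x_{3i-2}\in\{g^-,g^+\}\quad\text{and}\quad x_{3i-1}=\gamma-x_{3i-2}\qquad\text{for all }i. \tag{2}$$

Suppose that a perfect matching exists. In (2), use $g^+$ for its triples and $g^-$ for the others. This calls for exactly $n_e$ facilities from the sites of $e$, and for as many filler facilities of each colour as there are filler sites. Each site offers all the relevant columns, so we can choose one facility per site.

Conversely, suppose that a feasible solution has one facility per site. Then $\sum_hx_h=p\gamma$. For choice block $3i-2$, the last two terms of (1) sum to $b_i$. This is immediate for $i=1$, and for $i>1$ it is the requirement of the preceding check block. Hence $L(x_{3i-2}-g^-)$ lies between $0$ and $Lg$. By Lemma 3(b), $x_{3i-2}=g^-+\mu_ig$ for an integer $\mu_i$. Since $g$ has a positive entry, $\mu_i\ge0$. Counting the facilities chosen at the sites of $e\in W_j$ gives
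$$\sum_{i:\,e\in T_i}(g_j^-+\mu_ig_j)=d_eg_j^-+g_j.$$
As $g_j\ne0$, we get $\sum_{i:e\in T_i}\mu_i=1$. So the triples with $\mu_i=1$ form a perfect matching.

To supply a feasible solution, add $k$ facilities that realize (2) with every $x_{3i-2}=g^-$, at distance at least $\Gamma$ from all clients. They cannot occur in a solution with one facility per site. The membership matrix is in $\mathcal M$, by heredity. ∎

**Lower bounds only.** The dichotomy carries over to fair $k$-supplier in two settings. The second covers groups defined by a fixed number of single-valued attributes.

**Theorem 4.** *Let $\mathcal M$ be hereditary.*

*(a) If $\mathcal M$ is closed under appending the complement of a row, then Theorem 1 holds for fair $k$-supplier over $\mathcal M$.*

*(b) Suppose that, for some constant $\Delta$, no facility in a matrix of $\mathcal M$ lies in more than $\Delta$ distinct groups. Then Theorem 1 holds for fair $k$-supplier over $\mathcal M$, with $\delta$ in place of $\lambda$.*

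*Proof.* Since $\lambda\le\delta$, only the inapproximability needs proof.

(a) In the preceding reduction, replace each upper bound $\beta_i$ by the lower bound $k-\beta_i$ on $F\setminus G_i$. The two are equivalent for solutions of size $k$.

(b) Two groups *cross* if they intersect and neither contains the other. Removing a maximal collection of crossing pairs, no two of which share a group, leaves a laminar family. So if $\delta$ is unbounded, such collections are arbitrarily large. Each pair has three columns on which it equals
$$D=\begin{pmatrix}1&1&0\\1&0&1\end{pmatrix}.$$
Ramsey's theorem gives arbitrarily long homogeneous sequences of these blocks. Once the length exceeds $\Delta+1$, the bound $\Delta$ forces $D^+=D^-=0$.

Use the preceding reduction with $g=(1,-1,-1)$, keeping only the choice blocks and the sites of elements. Give every group the lower bound $1$. There are $w$, $p-w$ and $p-w$ sites of the three colours. With one facility per site, the counts of the $p$ first groups sum to $p$, and so do those of the $p$ second groups. Hence all counts equal $1$, and each block has $x_i=g^-+\mu_ig$. The rest of the argument is unchanged. One distant copy of the first column of each block supplies a feasible solution, since $p\le k=2p-w$. ∎

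**The role of randomization.** Recent preprints address deterministic algorithms for Exact Matching on bipartite graphs [5] and in subexponential time [8]. To our knowledge, no deterministic polynomial-time algorithm is known for general graphs.

**Proposition 5.** *The following are equivalent: (i) Exact Matching is in P; (ii) Theorem 1(a) holds with deterministic algorithms; (iii) fair range $k$-supplier with $\lambda(A)\le2$ has a deterministic polynomial-time constant-factor approximation.*

*Proof.* The Fact gives (i)⇒(ii). The matrices with $\lambda\le2$ form a hereditary class, so (ii)⇒(iii).

For (iii)⇒(i), take a graph with an even number of vertices, none isolated. Make each vertex a site. Each edge $e$ gives a facility $e^+$ at one endpoint and a facility $e^-$ at the other. Let $H$ be the set of all $e^+$, and let $H_{\rm red}$ consist of those with $e$ red. Require exactly $k/2$ facilities from $H$, and exactly $k/2$ from each group $(H\setminus\{e^+\})\cup\{e^-\}$. From $H_{\rm red}$, require exactly the prescribed number of red edges.

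The requirements force $e^+$ and $e^-$ to be chosen together. So feasible solutions with one facility per site correspond to the desired matchings. Subtracting the indicator of $H_{\rm red}$ from its own row, and that of $H$ from all other rows, leaves disjoint rows. Thus $\lambda\le2$. ∎

## 4 Related work

Kleindessner et al. [14] introduced fair $k$-center for data summarization. For disjoint groups, factor $3$ is known for exact requirements [13], for ranges [17], and for the supplier version with lower bounds [9]. It is also known under a matroid constraint [4]. Thejaswi [19] showed that it is optimal already for fair $k$-center. The reduction to disjoint balls goes back to Hochbaum and Shmoys [11]. Exact-weight algorithms have been applied to fairness on the client side by Anegg et al. [1].

For intersecting groups, Thejaswi et al. [20] proved that even feasibility is NP-hard. Gadekar and Thejaswi [10] proved inapproximability of fair range $k$-median and $k$-means on tree metrics when feasible solutions are easy to find. Those results concern particular constructions of groups, whereas Theorem 1(b) applies to every hereditary class not covered by our algorithm.

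Laminarity is a familiar source of tractability for quotas. Huang [12] proved a dichotomy for classified stable matching in terms of the inclusion order of the classes. Bredereck et al. [2] studied committee selection with laminar and layered labels, and Sankar et al. [18] studied matchings with several laminar families of quotas. Lassota and Ligthart [15] studied integer programs that become matching problems after deleting a few rows or columns. We know of no earlier classification of all hereditary classes of group systems for fair clustering, or of an earlier form of Theorem 2.

Two older ideas guided our proofs. Feder [6] showed that Boolean constraint problems with two occurrences per variable become as hard as unrestricted ones when a matching-like exchange property fails. The first round of cuts in Lemma A.7 resembles the monotone gridding of permutation classes by Huczynska and Vatter [7].

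## 5 Conclusions, limitations and open problems

**Conclusions.** Over a hereditary class of group systems, fair range $k$-supplier either has the same approximation threshold as unconstrained $k$-supplier, allowing randomization, or cannot be approximated at all. The laminar distance separates the two cases. In the survey example, requirements on country and gender can be met together with factor $3$, while requirements on country and occupation make the problem inapproximable.

**Limitations.** Our results are theoretical, and we report no experiments. The constant $q$ in Theorem 2 comes from Ramsey arguments and is very large. When the groups are described by attributes, a decomposition can often be written down directly, and Step 1 of Algorithm 1 is unnecessary. With lower bounds only, we classify just the classes covered by Theorem 4.

**Open problems.** Where is the boundary for lower bounds only, over all hereditary classes? Does bounded $\lambda$ give a constant factor for the $k$-median and $k$-means objectives? Can $q$ be taken polynomial in $\lambda$?

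## References

1. G. Anegg, L. Vargas Koch, R. Zenklusen. Techniques for generalized colorful $k$-center problems. ESA 2022.
2. R. Bredereck, P. Faliszewski, A. Igarashi, M. Lackner, P. Skowron. Multiwinner elections with diversity constraints. AAAI 2018.
3. P. Camerini, G. Galbiati, F. Maffioli. Random pseudo-polynomial algorithms for exact matroid problems. *J. Algorithms*, 1992.
4. D. Z. Chen, J. Li, H. Liang, H. Wang. Matroid and knapsack center problems. *Algorithmica*, 2016.
5. Y. Du. Bipartite exact matching in P. arXiv:2604.01571.
6. T. Feder. Fanout limitations on constraint systems. *Theoret. Comput. Sci.*, 2001.
7. S. Huczynska, V. Vatter. Grid classes and the Fibonacci dichotomy for restricted permutations. *Electron. J. Combin.*, 2006.
8. D. Goel. Deterministic exact matching in subexponential time. arXiv:2612.04427.
9. A. Gadekar, A. Gionis, S. Thejaswi. Fair clustering for data summarization: improved approximation algorithms and complexity insights. arXiv:2410.12913.
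10. A. Gadekar, S. Thejaswi. Capacitated fair-range clustering: hardness and approximation algorithms. arXiv:2505.15905.
11. D. Hochbaum, D. Shmoys. A unified approach to approximation algorithms for bottleneck problems. *J. ACM*, 1986.
12. C.-C. Huang. Classified stable matching. SODA 2010.
13. M. Jones, H. L. Nguyen, T. Nguyen. Fair $k$-centers via maximum matching. ICML 2020.
14. M. Kleindessner, P. Awasthi, J. Morgenstern. Fair $k$-center clustering for data summarization. ICML 2019.
15. A. Lassota, K. Ligthart. Parameterized algorithms for matching integer programs with additional rows and columns. arXiv:2503.05548.
16. K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.
17. H. L. Nguyen, T. Nguyen, M. Jones. Fair range $k$-center. arXiv:2207.11337.
18. G. S. Sankar, A. Louis, M. Nasre, P. Nimbhorkar. Matchings with group fairness constraints: online and offline algorithms. arXiv:2105.09522.
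19. S. Thejaswi. On the hardness of approximation of the fair $k$-center problem. arXiv:2602.16688.
20. S. Thejaswi, A. Gadekar, B. Ordozgoiti, A. Gionis. Diversity-aware clustering: computational complexity and approximation algorithms. arXiv:2401.05502.
21. G. Tardos. Transversals of 2-intervals, a topological approach. *Combinatorica*, 1995.

## Appendix A. Proof of Theorem 2

Clearly (iii) implies (ii). Conversely, Ramsey's theorem turns long ladders into long homogeneous ladders. There are finitely many triples $(D,D^+,D^-)$, so one of them occurs for all lengths. Thus (ii) implies (iii).

Sections A.1 and A.2 show that a bound on the length of ladders gives a bound on $\lambda$, together with the algorithm. Section A.3 proves the converse.

**Conventions.** We view a matrix as a family of rows. In Sections A.1 and A.2, $A$ has no ladder longer than $m$, and *bounded* means bounded by a function of $m$. A family is *tame* if its ladders have bounded length. A *shift* of a family subtracts from each row one of boundedly many vectors. We must shift $A$ to a signed laminar matrix.

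Tameness is preserved by deleting, duplicating and negating rows or columns, and by shifts. Indeed, in a long ladder of the new family, many blocks use the same signs and subtracted vectors in their three row positions. For these blocks the subtracted vectors cancel in the definition of a ladder, and the signs are irrelevant. In particular, we may add a zero row to a tame family. When we build a ladder from blocks with two rows, we repeat one row.

A *chain* is a family of pairwise nested $\{0,\pm1\}$-vectors.

### A.1 Splitting the rows into signed laminar families

**Lemma A.1.** *Every sufficiently long sequence of blocks of $A$, all of the same bounded size, has a homogeneous subsequence of length at least two in which $D-D^+$ and $D-D^-$ are signed laminar.*

*Proof.* By Ramsey's theorem, take a homogeneous subsequence longer than $m$. If $D-D^+$ were not signed laminar, restricting the blocks to a witness from Lemma 3(a) would give a ladder. Reversing the sequence exchanges $D^+$ and $D^-$. ∎

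**Lemma A.2.** *Every tame family has a bounded set $Z$ of columns such that the rows vanishing on $Z$ form a signed laminar family.*

*Proof.* Start with $Z=\emptyset$. While the rows vanishing on $Z$ are not signed laminar, choose a $3\times3$ block among them that witnesses this, and add its columns to $Z$. The rows of each block vanish on the columns of all earlier blocks. So the blocks, in reverse order, form a ladder. ∎

**Lemma A.3.** *The columns of $A$ can be partitioned into boundedly many* zones *so that no two rows show all four patterns $00,01,10,11$ within one zone.*

*Proof.* Maintain a set of marked rows, initially empty. Two columns are in the same zone if all marked rows agree on them. While two rows show all four patterns on four columns of a zone, record this $2\times4$ block and mark both rows.

If this continues for long, apply Lemma A.1. The four columns of $D^+$ are equal, so the columns of $D-D^+$ are the corners of a unit square with one corner at the origin. They show three directions, a contradiction. ∎

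In the remaining lemmas we have an ordered set of *levels*, some of which are declared *cut*. A *gap* is a maximal interval of uncut levels.

**Lemma A.4.** *Consider a family of rows of $A$ whose restrictions to a column set $P$ are totally ordered coordinatewise. It can be partitioned into boundedly many subfamilies, each of which is a translate of a chain or consists of rows that agree on $P$.*

*Proof.* Let $r_1<\dots<r_N$ be the distinct restrictions. The level of a row is the index of its restriction. Maintain a set $Z$ of columns, initially empty, and a set of cut levels, initially $\{1,N\}$. A *part* is a maximal set of rows that agree on $Z$ and have their levels in one gap. Call four rows, not necessarily distinct, *straight* if they can be ordered so that every column is monotone on them.

While some part contains four rows that are not straight, choose such a quadruple whose levels span a shortest interval $[l,l']$. Record a block with these rows and the following columns, padded to $18$ by repetition:

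- one column for each pattern that occurs on the four rows;
- a column of $P$ on which $r_{l-1}$ and $r_l$ differ;
- a column of $P$ on which $r_{l'}$ and $r_{l'+1}$ differ.

Add these columns to $Z$, and cut $l$ and $l'$.

A quadruple chosen later was also available at this step, so its interval is no shorter than $[l,l']$. That interval avoids $l$ and $l'$, and is therefore disjoint from $[l,l']$.

Suppose that the process continues for long. Pass to a subsequence whose intervals move monotonically, and apply Lemma A.1. The four rows of $D^-$ are equal, because each quadruple agrees on all earlier columns. So in each column of $D-D^-$, the nonzero entries have the same sign. Moreover, one of the two recorded columns of $P$ is nonzero in all four rows of $D-D^-$: the first if later intervals are lower, and the second if they are higher.

As $D-D^-$ is signed laminar, these two facts force its rows to be totally ordered by $\sqsubseteq$. The block contains every pattern on the quadruple, so the quadruple is straight. This is a contradiction.

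The process thus stops after boundedly many steps. The rows on any one cut level agree on $P$. In a part, choose rows $a,b$ at maximum Hamming distance. For any two rows $c,c'$ of the part, the quadruple $a,b,c,c'$ is straight. Hamming distances add up along its order, so we may take $a$ and $b$ to be its ends. Hence $c-a$ and $c'-a$ are nested, and the part is a translate of a chain. ∎

**Lemma A.5.** *The rows of $A$ can be partitioned into boundedly many translates of signed laminar families.*

*Proof.* We prove this for every subfamily of rows. Call a zone *active* if the rows of the subfamily do not all agree on it. We use induction on the number of active zones. If there are none, all rows are equal.

Otherwise, choose a column $u_P$ in each active zone $P$, and split the rows by their values on these columns. Consider one resulting subfamily. Define a vector $c$ as follows. On an active zone $P$, all its entries equal the common value at $u_P$. On any other zone, it equals the common restriction of the rows.

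Apply Lemma A.2 to the rows $a-c$, obtaining $Z$. The rows that agree with $c$ on $Z$ form a translate of a signed laminar family. Assign every other row $a$ to some $z\in Z$ with $a_z\ne c_z$. This $z$ lies in an active zone $P$.

Any two rows assigned to $z$ show the patterns $00$ and $11$ on the columns $u_P$ and $z$. By Lemma A.3 they miss $01$ or $10$ on $P$, so their restrictions to $P$ are comparable. Lemma A.4 now splits the rows assigned to $z$ into translates of chains and families with fewer active zones. Chains are signed laminar, and induction handles the rest. ∎

### A.2 Making the families compatible

After adding a zero row, we can write the rows of a chain as $\pm X_j$ for $j=0,\dots,N$, where
$$(X_j)_u=\sigma_u\cdot\mathbf 1[x(u)\le j].$$
Here $\sigma_u=\pm1$, and $x(u)\in[N]\cup\{\infty\}$ is the *level* of column $u$. We always regard $\infty$ as cut.

A vector $a$ *respects* a vector $b$ if the restriction of $a$ to the support of $b$ is a scalar multiple of $b$. The vectors that respect $b$ form a linear space.

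**Lemma A.6.** *Suppose that the union of a signed laminar family $\mathcal L$ and a chain is tame. There are a bounded column set $Z$ and a shift of the chain into boundedly many chains, such that every shifted row respects every row of $\mathcal L$ that vanishes on $Z$.*

*Proof.* Negate columns so that $\sigma=1$. Start with $Z=\emptyset$ and no finite cuts. Call $b\in\mathcal L$ *bad* if it vanishes on $Z$ and its support contains columns $u,v$ such that $x(u)$ is uncut, and $x(v)\ne x(u)$ or $b_v=-b_u$. While there is a bad row, choose one with smallest support, record $(b,u,v)$, add $u$ to $Z$, and cut $x(u)$.

A row chosen later was already bad at this step, so its support is no smaller than that of $b$. It also vanishes at $u$. Hence it is disjoint from $b$. The recorded levels are distinct, so we can number the records $(b_i,u_i,v_i)$ with $l_i=x(u_i)$ increasing.

For each even $i$, form the block with rows $b_i,X_{l_i-1},X_{l_i}$ and columns $u_i,v_i,u_{i-1}$. Subtract the rows of an earlier block $h$. On these columns the first row is unchanged, and its support is $\{u_i,v_i\}$. The other two rows become the indicators of the levels in $[l_h,l_i)$ and in $(l_h,l_i]$. Both contain $u_{i-1}$.

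If $x(v_i)\in[l_h,l_i)$, then the first and second rows show three directions. Otherwise, either $v_i$ is outside the support of the third row, or $x(v_i)=l_i$ and $b_i$ has opposite signs at $u_i$ and $v_i$. In both cases the first and third rows show three directions. So the blocks form a ladder, and the process stops after boundedly many steps.

Now every row of $\mathcal L$ that vanishes on $Z$ is either supported on cut levels, or supported on one level and of constant sign. Shift $\pm X_j$ to $\pm(X_j-X_l)$, where $l$ is the largest cut level with $l\le j$, or $0$ if there is none. The new row is constant on each level and zero on cut levels, so it respects all these rows. Each gap gives one chain. ∎

The next lemma uses a theorem of Tardos [21]. A *2-interval* is the union of two intervals, one on each of two fixed disjoint lines. If a finite family of 2-intervals has at most $\nu$ pairwise disjoint members, then some $2\nu$ points meet all its members.

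**Lemma A.7.** *A tame union of two chains can be shifted to a single chain.*

*Proof.* After negating columns, write the chains as $X_j=\mathbf 1[x\le j]$ and $Y_j=\tau\cdot\mathbf 1[y\le j]$, where $\tau$ is a sign vector. We cut the levels of both chains in two rounds.

Subtracting all $Y_j$ from the last one reverses the order of the finite $y$-levels and preserves tameness. So, given many pairwise disjoint 2-intervals of levels, we may pass to a long subsequence and assume that it increases in both $x$ and $y$.

*First round.* Consider a set $K$ of at most four columns whose $x$- and $y$-levels are finite. Call it *mixed* if one of the following holds:

1. $\tau$ is not constant on $K$;
2. the product $(x(u)-x(v))(y(u)-y(v))$ takes both a positive and a negative value for $u,v\in K$.

Its *footprint* is the 2-interval spanned by $x(K)$ and $y(K)$.

Suppose that many mixed sets have disjoint footprints. We may assume that they are all of the same kind and increase in both coordinates. Group them into consecutive pairs $(K',K)$, and form one block from each pair.

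- For the first kind, choose $u,v\in K'$ with $\tau_u=1$ and $\tau_v=-1$, and any $w\in K$. The rows $X_{x(w)}$ and $Y_{\max y(K')}$ show $(1,1),(1,-1),(1,0)$ on $u,v,w$.
- For the second kind, choose $u,v\in K$ with $x(u)<x(v)$ and $y(u)>y(v)$, and any $w\in K'$. The rows $X_{x(u)}$ and $Y_{y(v)}$ show $(1,0),(0,\pm1),(1,\pm1)$ on $u,v,w$.

Rows of earlier blocks vanish on columns of later blocks, so these blocks form a ladder. Hence only boundedly many footprints are pairwise disjoint. By Tardos's theorem, boundedly many cuts meet all footprints.

Call the resulting gaps *coarse*. A *cell* is the set of columns whose levels lie in a given coarse $x$-gap and a given coarse $y$-gap. A cell contains no mixed set. So $\tau$ is constant on it, and its columns can be ordered so that both $x$ and $y$ are monotone.

*Second round.* Fix a coarse $y$-gap $Q$. Consider pairs of columns $(u,v)$ with finite $x$-levels, $y(u)\in Q$ and $y(v)\notin Q$. The footprint of such a pair consists of the interval spanned by $x(u),x(v)$ and the single level $y(u)$.

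Suppose that many of these footprints are disjoint. We may assume that they increase in both coordinates. Group the pairs two at a time. For consecutive pairs $(u',v')$ and $(u,v)$, form the block with rows $X_{\max\{x(u'),x(v')\}}$ and $Y_{y(u)}$, and columns $u',v',u$.

Subtract the rows of an earlier block. The first row is unchanged on these columns. The second is now supported on an interval of levels inside $Q$ that contains $y(u')$ and $y(u)$. The three columns are therefore $(1,\pm1),(1,0),(0,\pm1)$, and again we have a ladder. So boundedly many further cuts meet all these footprints.

Do this for every coarse $y$-gap. Then do the same, with the chains exchanged, for every coarse $x$-gap. Call the final gaps *fine*.

*Reassembly.* For a fine $x$-gap $I$, let $E_I=\{u:x(u)\in I\}$. Call $I$ *free* if every column of $E_I$ has a cut $y$-level. Suppose that $I$ is not free. Choose $u\in E_I$ with $y(u)$ uncut, and let $Q$ be the coarse gap containing $y(u)$. Every $v\in E_I$ has $y(v)\in Q$, since otherwise the footprint of $(u,v)$ would contain no cut. So $E_I$ lies in one cell. The same definitions and conclusion apply to fine $y$-gaps.

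If $I$ is a free gap of either chain, then $E_I$ is disjoint from $E_{I'}$ for every other fine gap $I'$ of either chain. We can therefore order the columns, and give them signs, by concatenating the following:

- each set $E_I$ with $I$ free, in the order and with the signs of its own chain;
- what remains of each cell, in the order of that cell, with sign $+1$;
- all other columns, with sign $+1$.

The signed indicator vectors of the prefixes of this order, and their negatives, form a chain $\mathcal C$.

For every fine gap $I$, the set $E_I$ is a contiguous segment of the order. The levels of its own chain are monotone on this segment. The signs of its own chain agree there with the new signs, up to one global sign. Thus, if $I$ is an $x$-gap and $j\in I$, then $X_j-X_{\min I-1}$ is, up to sign, the signed indicator of a prefix or suffix of the segment. Which of the two it is depends only on $I$. So $X_j$ differs from a member of $\mathcal C$ by a vector that depends only on $I$. The same holds for the rows $Y_j$. Finally, shift the rows with a cut index to zero. There are boundedly many gaps and cuts, so this is a shift. ∎

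**Completing the construction.** In a signed laminar family, the rows that are nonzero at a given column are pairwise nested, except for at most one pair of twins up to sign. This follows from Lemma 3(c). So these rows form at most two chains.

By Lemma A.5, shift $A$ to a union of boundedly many signed laminar families. Apply Lemma A.2 to this union, obtaining $Z_0$. The rows that vanish on $Z_0$ form a signed laminar family $\mathcal L$. By the preceding observation, the other rows form boundedly many chains.

Apply Lemma A.6 to $\mathcal L$ and each of these chains. Let $Z_1$ be the union of the resulting column sets, and let $\mathcal L_0$ consist of the rows of $\mathcal L$ that vanish on $Z_1$. The shifted chains respect every row of $\mathcal L_0$.

The rows of $\mathcal L\setminus\mathcal L_0$ also form boundedly many chains. Such a row $a$ respects every $b\in\mathcal L_0$ as well. Indeed, its support meets $Z_1$, and so is not contained in that of $b$. Hence $a$ and $b$ are disjoint, or $b\sqsubseteq\pm a$.

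We have now shifted $A$ to $\mathcal L_0\cup\mathcal R$, where $\mathcal R$ is a union of boundedly many chains that respect all rows of $\mathcal L_0$. It remains to merge these chains while keeping this property.

The maximal nonempty supports of rows of $\mathcal L_0$ are pairwise disjoint. Let $T$ be one of them.

- If $T$ is the support of twins in $\mathcal L_0$, then every row of $\mathcal R$ vanishes on $T$. Delete the columns of $T$.
- Otherwise, $T$ is the support of a row $b\in\mathcal L_0$ that is unique up to sign. Keep one column $u\in T$ and delete the others. Every $a\in\mathcal R$ satisfies $a_v=b_vb_ua_u$ for all $v\in T$.

On the remaining columns, apply Lemma A.7 boundedly many times to shift $\mathcal R$ to one chain. Restore the deleted columns, as zeros in the first case and by the formula $a_v=b_vb_ua_u$ in the second. This restoration is linear, recovers the original rows of $\mathcal R$, and maps chains to chains.

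We obtain a shift of $\mathcal R$ to a chain in which every row $a$, for every $b\in\mathcal L_0$, is disjoint from $b$ or satisfies $b\sqsubseteq\pm a$. Its union with $\mathcal L_0$ is the required signed laminar matrix $L$.

Every greedy process above takes boundedly many steps, and each step searches over tuples of bounded size. The cuts in Lemma A.7 can be found by exhaustive search, since boundedly many suffice. So $L$ is computed in polynomial time for fixed $m$.

### A.3 Bounded laminar distance excludes long ladders

By the argument given for shifts, it suffices to bound the length of a ladder in a signed laminar matrix by an absolute constant. Suppose that there is a very long one.

By Ramsey's theorem, take a homogeneous subladder of length four in which, for each row position $a$, the rows $a_1,\dots,a_4$ are all equal, pairwise disjoint, strictly increasing under $\sqsubseteq$, or strictly decreasing under $\sqsubseteq$. In the last two cases we may assume that the rows are nonzero. No other case arises, because three nonzero rows cannot be pairwise twins, or pairwise nested with opposite signs.

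Let $\bar a$ be the row of $D-D^+$ in position $a$. For a column position $u$, let $u_i$ be the corresponding column of block $i$. Then $\bar a(u)=a_i(u_i)-a_h(u_i)$ for all $h<i$, and the four cases behave as follows.

- *Equal:* $\bar a=0$.
- *Disjoint:* $\bar a(u)=a_i(u_i)$, since $a_1(u_3)=a_2(u_3)$ forces both to be zero.
- *Increasing:* if $\bar a(u)\ne0$, then $a_j(u_i)\ne0$ exactly when $j\ge i$.
- *Decreasing:* if $\bar a(u)\ne0$, then $a_j(u_i)\ne0$ exactly when $j<i$.

So $D-D^+$ has entries in $\{0,\pm1\}$. Its rows of the disjoint kind form a submatrix of a signed laminar matrix. To reach a contradiction, it suffices to show that $\bar a$ and $\bar b$ are nested whenever $b$ is increasing or decreasing and both are nonzero at some position $u$. By symmetry there are four cases.

*Position $a$ is disjoint.* The supports of all the $b_j$ share a column. Choose $i\in\{2,3\}$ such that $a_i$ vanishes there. Then the support of $a_i$ contains neither that of $b_i$ nor that of $b_{i-1}$. It does contain $u_i$, which lies in the larger of these two supports but not in the smaller. Hence $a_i\sqsubseteq\pm(b_i-b_{i-1})$, and $\bar a\sqsubseteq\pm\bar b$.

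*Position $a$ increases and $b$ decreases.* On the columns $u_1,u_2,u_3$, the rows $a_2$ and $b_1$ have supports $\{u_1,u_2\}$ and $\{u_2,u_3\}$. This is impossible.

*Both increase.* The supports of $a_3$ and $b_3$ meet. These rows are not twins, by Lemma 3(c), because $a_4$ has strictly larger support than $a_3$. So we may assume $a_3\sqsubseteq\epsilon b_3$ with $\epsilon=\pm1$. The columns $u_1,u_2$ show that the support of $b_1$ lies in that of $a_2$. If $\bar a(v)\ne0$, then $a_2(v_3)=0$, and so $b_1(v_3)=0$. Therefore $\bar b(v)=b_3(v_3)=\epsilon\bar a(v)$.

*Both decrease.* The supports of $a_3$ and $b_3$ share $u_4$, so we may assume that the former contains the latter. The columns $u_2,u_3$ show that $a_2\sqsubseteq\epsilon b_1$ for some $\epsilon=\pm1$. If $\bar a(v)\ne0$, then $a_3(v_3)=0$, and so $b_3(v_3)=0$. Therefore $\bar b(v)=-b_1(v_3)=-\epsilon a_2(v_3)=\epsilon\bar a(v)$.

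Thus $D-D^+$ is signed laminar, contrary to the definition of a ladder. This proves Theorem 2. ∎
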